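# Negative Weights Lead to New Classifiers: the Implicit Bias of Weighted SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted SGD (WSGD) ranks each mini-batch by loss and may give the easiest instances a negative weight. We ask which classifier it then learns, and answer the question for linear models with the logistic loss. Under a separability condition, WSGD with any constant learning rate converges in direction almost surely. The limit solves the KKT system of the max-margin problem, with the non-negative multipliers replaced by an explicit larger cone. Conversely, every nondegenerate solution of this system is an attractor. We find the exact dimension at which new attractors appear and a sharp bound on their margin, and we extend the KKT condition to homogeneous networks. Finally, in a Gaussian model with between $d$ and $2d$ samples, every non-negative combination of the data is nearly as bad as guessing, while WSGD with sufficiently negative weights converges to a classifier with zero test error.

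## 1 Introduction

A large model can fit its training set in many ways, so its test error depends on which fit the optimizer selects. Let $x_1,\dots,x_m\in\mathbb R^d$ be the inputs multiplied by their labels, and let $\ell(u)=\log(1+e^{-u})$. On separable data, gradient descent on $\sum_i\ell(\langle x_i,\theta\rangle)$ converges in direction to the solution of

$$\min_\theta\|\theta\|^2\quad\text{subject to}\quad\langle x_i,\theta\rangle\ge1\ \text{ for all } i.\tag{1}$$

Positive sample weights do not change this limit. This is a standard explanation of why distributionally robust optimization (DRO) often fails to improve overparameterized models.

The paper *Distributionally Robust Optimization Leads to Better Generalization: on SGD and Beyond*, cited below as DRO-SGD, has an unusual feature: its weights sum to one but may be negative. Its algorithm, written for general rank weights $w_1\ge\dots\ge w_k$ with sum one, is as follows. Draw a fresh uniformly random $k$-subset of the sample, list it as $i_1,\dots,i_k$ by decreasing loss with ties broken by index, and set

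$$\theta_{t+1}=\theta_t+\eta\sum_{j=1}^kw_j\,\psi(\langle x_{i_j},\theta_t\rangle)\,x_{i_j},\qquad\psi(u)=-\ell'(u)=\frac1{1+e^u}.\tag{2}$$

WSGD$(q,r)$ is the case $w\propto(1,\dots,1,r,\dots,r)$ with $qk$ entries equal to $r$, where $r\le1$ and $1-q+qr>0$.

The best CIFAR-100 accuracy in DRO-SGD is obtained with $r=-0.1$, but its convergence guarantee requires $r\ge0$. For $r<0$ the algorithm ascends the loss of easy instances, and its objective need not be convex even for a linear model. *Which classifier does WSGD learn when some weights are negative?* Our contributions are the following.

- We characterize the possible limits for almost every robustly separable sample. The proof has two halves: global convergence and a matching attractor theorem.
- We give a condition under which WSGD started at zero selects the least-squares interpolator, and we determine exactly how much margin negative weights can cost.
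- We prove a generalization advantage over all non-negative reweighting schemes at once, including those tuned with knowledge of the true distribution.

## 2 Related Work

Convergence to the solution of (1) was proved by Soudry et al. (2018), and for SGD by Nacson et al. (2019). For homogeneous networks, Lyu & Li (2020) showed that limit directions are KKT points. Schechtman & Schreuder (2025) extended this to nonsmooth SGD by treating the normalized iterates as a stochastic approximation of a conservative field for the margin. We borrow that viewpoint, and the change of time used by Ji & Telgarsky (2021). All multipliers in these works are non-negative.

Byrd & Lipton (2019) observed that the effect of importance weights fades during training. Xu et al. (2021) proved this for fixed weights, and Zhai et al. (2023) for dynamic weights with positive limits. These are the results closest to our question. We show that their conclusion persists for non-negative rank weights, and can fail as soon as one weight is negative. The case $r=0$ is ordered SGD (Kawaguchi & Lu, 2020).

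Other work alters the bias by changing the loss, through polynomial tails (Wang et al., 2022), margin control (Puli et al., 2023) or logit penalties (Beck et al., 2026). The insight that uniform margins recover a noiseless feature is due to Puli et al., and our Gaussian model is adapted from theirs. Their lower bound concerns the max-margin classifier, whereas ours covers the whole cone generated by the data. Chen & Feng (2026) use a cone restriction to limit non-negative reweighting in transfer learning. Ascent on small losses also occurs in flooding (Ishida et al., 2020) and risk extrapolation (Krueger et al., 2021). Unlike flooding, WSGD has no target loss level, and its training loss tends to zero in our setting.

## 3 Notation and Preliminaries

Let $X$ have rows $x_i^\top$. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. The instance with the $i$-th largest loss receives expected weight

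$$v_i=\binom mk^{-1}\sum_{j=1}^kw_j\binom{i-1}{j-1}\binom{m-i}{k-j}.$$

The vector $v$ is nonincreasing with sum one (Appendix C). Let $\mathcal P$ be the convex hull of its permutations, and put $\rho(\zeta)=\max_{p\in\mathcal P}\langle p,\zeta\rangle$. The robust loss of DRO-SGD is $\rho$ applied to the vector of losses. We say that $p$ is *aligned* with $\zeta$ if $p_{i_j}=v_j$ for some ordering with $\zeta_{i_1}\ge\dots\ge\zeta_{i_m}$. In that case $\langle p,\zeta\rangle=\rho(\zeta)$. Since $\mathcal P$ contains the uniform vector, $\rho$ is at least the mean, and

$$\|g\|_\infty/m\le\rho(g)\le\|v\|_1\|g\|_\infty\qquad\text{for } g\ge0.\tag{3}$$

Two numbers measure the negativity of the weights:

$$m_+=\#\{i:v_i\ge0\},\qquad\kappa=\frac{\sum_{v_i<0}|v_i|}{\sum_{v_i>0}v_i}\in[0,1).$$

We have $m_+<m$ exactly when $w_k<0$. For WSGD$(\frac12,r)$ with $r<0$, we have $m_+\ge m/2$ and $\kappa\le|r|$.

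For nonempty $A\subset[m]$, let $\mathcal P_A\subset\mathbb R^A$ be the convex hull of the permutations of $(v_1,\dots,v_{|A|})$. Vectors in $\mathbb R^A$ are extended by zero. Define

$$\mathcal K_A=\{\lambda\in\mathbb R^A:\lambda\ge\tau p\text{ for some }\tau\ge0,\ p\in\mathcal P_A\},\qquad\mathcal Q_A=\Big\{\alpha\in\mathcal K_A:\sum_i\alpha_i=1\Big\}.$$

The set $\mathcal K_A$ is a polyhedral cone. The set $\mathcal Q_A$ is a polytope, because $v_1+\dots+v_{|A|}>0$.

**Definition 1.** *The sample is robustly separable if some $\bar\theta$ satisfies $X\bar\theta>0$ and $\langle p,X\bar\theta\rangle>0$ for all $p\in\mathcal P$.*

For non-negative weights this is ordinary separability. For arbitrary weights it holds whenever $X\theta=\mathbf 1$ is solvable, in particular for linearly independent data.

**Definition 2.** *Let $\min_i\langle x_i,\hat\theta\rangle=1$, and let $A$ be the set of indices attaining the minimum. We call $\hat\theta$ a signed KKT point if $\hat\theta=\sum_{i\in A}\lambda_ix_i$ for some $\lambda\in\mathcal K_A$. It is nondegenerate if $(x_i)_{i\in A}$ is linearly independent and $\lambda$ is interior to $\mathcal K_A$ in $\mathbb R^A$.*

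The solution of (1) is always a signed KKT point. It is the only one with $\lambda\ge0$.

## 4 Connection between WSGD and Signed KKT Points

We first show that WSGD converges, with no restriction on the learning rate or the initial point.

**Theorem 1.** *Let the sample be robustly separable. For every $\eta>0$ and every $\theta_0$, almost surely $\theta_t/\log t$ converges to a signed KKT point.*

A point with a negative multiplier is not even a local maximizer of the margin, so one might expect the batch noise to drive WSGD away from it. The next theorem shows otherwise.

**Theorem 2.** *Let $\hat\theta$ be a nondegenerate signed KKT point. For all $\eta>0$ and $\delta\in(0,1)$, there is a nonempty open set of initial points from which $\theta_t/\log t\to\hat\theta$ with probability at least $1-\delta$.*

Intuitively, an instance whose margin starts to exceed the others becomes the easiest active instance. It then receives a negative expected weight and is pulled back. This needs more than $m_+$ active instances, which gives a threshold in the dimension.

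**Corollary 1.** *(a) For Lebesgue-almost every robustly separable sample, the limits reached with positive probability from some initial point are exactly the signed KKT points.*

*(b) If $d\le m_+$, then for almost every such sample the only limit is the solution of (1).*

*(c) If $m_+<d\le m$, there is a nonempty open set of robustly separable samples with at least $2^{d-m_+}$ nondegenerate signed KKT points.*

The same cone governs deep networks. A *conservative field* for a locally Lipschitz function $f$ is a locally bounded set-valued map with closed graph and nonempty values, all of whose elements satisfy the chain rule for $f$ at almost every time along each absolutely continuous curve (Bolte & Pauwels, 2021).

Replace $\langle x_i,\theta\rangle$ in (2) by a locally Lipschitz semialgebraic function $f_i(\theta)$, positively homogeneous of degree $L\in\mathbb N$. Replace the gradient $x_i$ by a measurable selection from a semialgebraic conservative field $D_i$ for $f_i$. Assume that $D_i(c\theta)=c^{L-1}D_i(\theta)$ for $c>0$, and that $\langle f_i',\theta\rangle=Lf_i(\theta)$ for $f_i'\in D_i(\theta)$. Bias-free ReLU networks with Clarke subgradients qualify. Put $M=\min_if_i$, let $A(\theta)$ be the set of minimizing indices, and define

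$$D(\theta)=\operatorname{conv}\Big\{\sum_i\alpha_if_i':\ \alpha\in\mathcal Q_{A(\theta)},\ f_i'\in D_i(\theta)\Big\}.$$

**Theorem 3.** *Almost surely on the event that $\|\theta_t\|\to\infty$ and $\liminf M(\theta_t/\|\theta_t\|)>0$, every limit point $u$ of $\theta_t/\|\theta_t\|$ satisfies $LM(u)u\in D(u)$.*

When each $D_i(u)=\{\nabla f_i(u)\}$, this says that $u=\sum_i\lambda_i\nabla f_i(u)$ with $\lambda\in\mathcal K_{A(u)}$.

## 5 Theoretical Analysis

### 5.1 Selection from Zero Initialization

We return to linear models. The new attractors can be reached from the usual starting point.

**Theorem 4.** *Suppose $X\hat\theta=\mathbf 1$, and $\rho(X\phi)>0$ whenever $\phi\perp\hat\theta$ and $X\phi\ne0$. From $\theta_0=0$, we have $\theta_t/\log t\to\hat\theta$ with probability at least $1-C\eta$, where $C$ depends only on $X$, $\hat\theta$ and $w$.*

For example, let the data be linearly independent, and let $\hat\theta=X^\top\lambda$ be the minimum-norm least-squares interpolator, so that $\lambda=(XX^\top)^{-1}\mathbf 1$. Then $\langle\lambda,X\phi\rangle=0$ for $\phi\perp\hat\theta$. Hence the hypothesis holds if $\lambda/\sum_i\lambda_i$ is interior to $\mathcal P$ within the hyperplane $\sum_ip_i=1$. By contrast, the solution of (1) equals this interpolator only when $\lambda\ge0$, the regime of support vector proliferation (Hsu et al., 2021).

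### 5.2 Margin Guarantee

**Theorem 5.** *Let $\|x_i\|\le1$, and suppose $\gamma=\max_{\|\theta\|=1}\min_i\langle x_i,\theta\rangle>\kappa$. Then the sample is robustly separable, and almost surely the limit direction has margin*

$$\hat\gamma\ge\sqrt{\frac{\gamma^2-\kappa^2}{1-\kappa^2}}.$$

*For every $w$ with $\kappa>0$ and every $\gamma\in(\kappa,1)$, this bound cannot be increased, even for $d=2$, $\theta_0=0$ and small $\eta$.*

## 6 Better Generalization with Negative Weights

Consider a weak noiseless feature among Gaussian nuisance features: $x=(\epsilon,x')$ with $x'\sim N(0,I_{d-1})$ and fixed $\epsilon>0$. The test error of $\theta$ is $\mathbb P(\langle x,\theta\rangle\le0)$. It is zero for $\theta=e_1$. Let $\Phi$ be the standard normal distribution function, and let $\mu_1\ge\dots\ge\mu_k$ be the expected order statistics of $k$ independent standard normals.

**Theorem 6.** *Let $m,d\to\infty$ with $m/d\to c\in(1,2)$. The following hold with probability tending to one over the i.i.d. sample.*

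*(a) Every $\theta=\sum_i\lambda_ix_i$ with $\lambda\ge0$ has test error at least*

$$\Phi\Big(-\frac{\epsilon^2}{c^{-1/2}-2^{-1/2}}\Big)-o(1).$$

*(b) If $w$ is fixed and $c>c_w:=k\|w\|^2/(\sum_jw_j\mu_j)^2$, the hypothesis of Theorem 4 holds with $\hat\theta=e_1/\epsilon$. Thus WSGD from zero converges in direction to $e_1$ with probability at least $1-C\eta$.*

*(c) There is $r_c\in(-1,0)$, depending only on $c$, such that the conclusion of (b) holds for WSGD$(\frac12,r)$ with every $r\in(-1,r_c]$ and every even batch size.*

Part (a) covers gradient descent from zero with any decreasing margin loss, any non-negative weights, any stopping time and ordinary weight decay. For $c=1.5$ and $\epsilon=0.05$, all these methods have asymptotic error above $49\%$. The constant $2$ is the threshold of Wendel (1962). Least squares recovers $e_1$ once $m\ge d$, so (c) shows that reweighting the logistic loss closes the whole gap between $d$ and $2d$.

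Moderately negative weights already give a separation. For WSGD$(\frac12,r)$, we have $c_w\to\pi(1+r^2)/(1-r)^2$ as $k\to\infty$ (Appendix C). At $r=-1/3$ this equals $5\pi/8<2$.

## 7 Discussion and Conclusion

Non-negative rank weights leave the max-margin limit unchanged. Negative weights enlarge the cone of multipliers, and in dimension above $m_+$ they can create new attractors that generalize better.

Our results are theoretical, and we do not claim that they explain the CIFAR experiments of DRO-SGD. Theorem 6 gives no separation at $r=-0.1$, and the learning rate it needs depends on the sample. For networks we prove only the necessary condition. Outside Theorem 4, we do not determine which of several attractors is reached from zero.

## A Some Properties of Signed Weights

**Lemma 1.** *(a) If $|A|\le m_+$, then $\mathcal K_A=\mathbb R_+^A$. If $A\subset A'$, then $\mathcal K_A\subset\mathcal K_{A'}$.*

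*(b) If $g\ge0$ is nonzero and supported in $A$, and $p$ is aligned with $g$, then $p\circ g/\rho(g)\in\mathcal Q_A$.*

*Proof.* (a) The first claim is immediate, and it gives the second when $|A|\le m_+$. Otherwise $v_{|A|+1},\dots,v_{|A'|}$ are negative. Appending them to $p\in\mathcal P_A$ gives an element of $\mathcal P_{A'}$ that is at most $(p,0)$.

(b) By (a), we may assume that $A$ is the support of $g$. Then $p|_A\in\mathcal P_A$. Put $\tau=\min\{g_i:i\in A,\ p_i>0\}$. Alignment gives $p_i(g_i-\tau)\ge0$ on $A$, so $p\circ g\ge\tau p$ there. $\square$

**Lemma 2.** *The map $D$ of Section 4 is a conservative field for $M$.*

*Proof.* For $\theta'$ near $\theta$ we have $A(\theta')\subset A(\theta)$, so Lemma 1(a) shows that the graph is closed. Along an absolutely continuous curve, $M$ and all $f_i$ are differentiable at almost every time. At such a time, each active $f_i-M\ge0$ vanishes, so it has derivative zero. Thus every active $f_i'$ satisfies the chain rule for $M$. So does every combination of them with coefficients summing to one, whatever their signs. $\square$

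The next lemma supplies the restoring force in Theorem 2. Its blocks come from the convex minorant construction of isotonic regression, here with some negative weights.

**Lemma 3.** *Let $\lambda$ be interior to $\mathcal K_A$. There are $g^*\in(0,\infty)^A$ and $b_0>0$ with the following property. If $\|\zeta\|_\infty\le b_0$, $g=g^*\circ e^{-\zeta}$, and $p$ is a permutation of $(v_1,\dots,v_{|A|})$ aligned with $g$, then*

$$\langle p\circ g,\zeta\rangle\le\langle\lambda,\zeta\rangle.$$

*Proof.* Label $A$ as $[n]$ so that $\lambda$ is nondecreasing. Let $\nu=(v_n,\dots,v_1)$, and let $\Lambda_j,N_j$ be the partial sums of $\lambda,\nu$. We use Rado's theorem: a vector is a convex combination of permutations of $\nu$ if and only if its sum is $N_n$ and, for every $j$, its $j$ smallest entries sum to at least $N_j$. Since $\lambda$ is interior, there is $\tau>0$ with $\Lambda_j>\tau N_j$ for all $j\ge1$.

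*Construction.* Put $j_0=0$. While $j_{s-1}<n$, define

$$\tau_s=\min\Big\{\frac{\Lambda_j-\Lambda_{j_{s-1}}}{N_j-N_{j_{s-1}}}:\ j>j_{s-1},\ N_j>N_{j_{s-1}}\Big\}.$$

Let $j_s$ be the smallest minimizer and $B_s=\{j_{s-1}+1,\dots,j_s\}$. The first step is possible because $N_n>0$. Since $N_{j_1}>0$, we have $\nu_j>0$ for $j\ge j_1$, so the later steps are possible too. Minimality gives $\tau<\tau_1\le\tau_2\le\cdots$. Moreover,

$$\Lambda_j>\tau_1N_j\qquad(0<j<j_1).\tag{4}$$

For $N_j>0$ this follows from the choice of $j_1$. For $N_j\le0$ it follows from $\Lambda_j>\tau N_j\ge\tau_1N_j$.

Set $g^*=\tau_s$ on $B_s$, and $p_i^*=\lambda_i/g_i^*$. By Rado's theorem, $p^*|_{B_s}$ is a convex combination of permutations of $\nu|_{B_s}$. Hence $p^*\in\mathcal P_A$, and $p^*$ maximizes $\langle\cdot,g^*\rangle$ over $\mathcal P_A$.

*The inequality.* For small $b_0$, an ordering that sorts $g$ also sorts $g^*$, so $\langle p-p^*,g^*\rangle=0$. Put $F_1(t)=1-(1+t)e^{-t}\ge0$ and $F_2(t)=e^{-t}-1+t\ge0$. Expansion gives

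$$\langle\lambda-p\circ g,\zeta\rangle=\langle p-p^*,g\rangle+\sum_ip_ig_i^*F_1(\zeta_i)+\sum_ip_i^*g_i^*F_2(\zeta_i).\tag{5}$$

If $j_1=1$, then $\nu>0$ and all three terms are non-negative. Assume $j_1\ge2$, and put $\omega=\max_{B_1}g-\min_Ag$.

There is $c>0$ such that $p^*+c(e_i-e_j)\in\mathcal P_A$ for all $i\in B_1$ and $j\in A$. For $j\in B_1$, this follows from the strictness of (4). For $j\notin B_1$, (4) gives $p_i^*<\nu_{j_1}\le p_j^*$, and we move toward the vector with these two entries swapped. Since $p$ maximizes $\langle\cdot,g\rangle$, the first term of (5) is at least $c\omega$.

Let $B'$ be the set of indices to which $p$ assigns $\nu_1,\dots,\nu_{j_1}$. On $B_1\cup B'$ we have $g^*=\tau_1$, and $g$ varies by at most $\omega$. So $\zeta$ varies there by $O(\omega)$. As $F_1',F_2'=O(b_0)$ on $[-b_0,b_0]$, the values $F_1(\zeta_i)$ and $F_2(\zeta_i)$ each vary by $O(b_0\omega)$. Now $\sum_{B'}p_i=\sum_{B_1}p_i^*=N_{j_1}>0$, and all remaining entries of $p$ and $p^*$ are positive. Therefore each sum in (5) is at least $-O(b_0\omega)$. For small $b_0$, (5) is non-negative. $\square$

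## B Proof of the Theorems

Let $g_t=\psi(X\theta_t)$, and let $p_t$ be aligned with $g_t$, with ties broken by index. By Appendix C, the update is

$$\theta_{t+1}=\theta_t+h_t(z_t+\xi_t),\quad h_t=\eta\rho(g_t),\quad z_t=X^\top\alpha_t,\quad\alpha_t=\frac{p_t\circ g_t}{\rho(g_t)},\tag{6}$$

where $\xi_t$ has conditional mean zero. By (3), $h_t\le\bar h:=\eta\|v\|_1$, and $\alpha_t,z_t,\xi_t$ are bounded by constants independent of $\eta$. For linear models, $M(y)=\min_i\langle x_i,y\rangle$ and $D(y)=X^\top\mathcal Q_{A(y)}$.

We use the following special case of a deterministic result.

**Lemma 4** (Davis et al., 2020, Theorem 3.2). *Let $y_{t+1}=y_t+a_t(\Delta_t+\xi_t)$, where $y_t,\Delta_t$ are bounded, $a_t\ge0$, $\sum a_t=\infty$, $\sum a_t^2<\infty$, and $\sum a_t\xi_t$ converges. Let $G$ have closed convex values, with $\operatorname{dist}(\Delta_t,G(y))\to0$ along every subsequence on which $y_t\to y$. Let $V$ be continuous, bounded below, and take finitely many values on $\{y:0\in G(y)\}$. Suppose $V$ strictly decreases on an initial time interval along every solution of $\dot y\in G(y)$ with $0\notin G(y(0))$. Then every limit point $y$ of $(y_t)$ satisfies $0\in G(y)$.*

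The descent condition holds if $G$ is conservative for $-V$. Indeed, then $\dot V=-\|\dot y\|^2$, and the closed graph keeps $\dot y$ away from zero initially.

**Lemma 5.** *Put $s_t=1+\sum_{j<t}h_j$, $y_t=\theta_t/s_t$ and $a_t=h_t/s_{t+1}$. Then*

$$y_{t+1}=y_t+a_t(z_t-y_t+\xi_t).$$

*The sequence $y_t$ is bounded, $s_t\to\infty$, $\sum a_t=\infty$, $\sum a_t^2\le\bar h$, and $\sum a_t\xi_t$ converges almost surely. If $y_t\to y$ with $M(y)>0$, then $\theta_t/\log t\to y/M(y)$.*

*Proof.* The recursion and boundedness follow from (6). If $s_t$ were bounded, then $\theta_t$ would be bounded and $h_t$ bounded away from zero, a contradiction. Thus $\prod_t(1-a_t)=\lim1/s_t=0$, which gives $\sum a_t=\infty$. Also $a_t^2\le\bar h(1/s_t-1/s_{t+1})$. As $a_t$ is determined before batch $t$ is drawn, $\sum a_t\xi_t$ is an $L^2$-bounded martingale.

Finally, if $y_t\to y$ with $M(y)>0$, then (3) gives $h_t=\exp(-(M(y)+o(1))s_t)$. The increments of $e^{\beta s_t}$ therefore tend to infinity for $\beta>M(y)$, and to zero for $0<\beta<M(y)$. Hence $s_t/\log t\to1/M(y)$. $\square$

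**Proof of Theorem 1.** We apply Lemma 4 twice, with $\Delta_t=z_t-y_t$.

*Step 1: every limit point of $y_t$ satisfies $Xy\ge0$.* Let $V(y)=\rho((-Xy)_+)$. By (3), $V\ge0$, with equality exactly when $Xy\ge0$. Where $V=0$, let $G(y)$ be a closed ball about zero containing all $\Delta_t$.

Where $V>0$, write $u=Xy$. Consider the pairs $(p,g)$ in which $p$ is aligned with $-u$, and $g\in[0,1]^m$ has $g_i=1$ for $u_i<0$ and $g_i=0$ for $u_i>0$. Let

$$G(y)=\operatorname{conv}\{X^\top(p\circ g)/\rho(g)\}-y.$$

Since $s_t\to\infty$, all limit points of $(p_t,g_t)$ along $y_t\to y$ are such pairs. This verifies the subsequence condition.

Along an absolutely continuous curve in $\{V>0\}$, consider a time at which $y$, $V$ and all $(-u_i)_+$ are differentiable, and fix a pair for that time. The non-negative functions $V-\sum_ip_i(-u_i)_+$ and $(-u_i)_++g_iu_i$ vanish at that time, and so do their derivatives. Hence

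$$\langle X^\top(p\circ g),y\rangle=-V,\qquad\langle X^\top(p\circ g),\dot y\rangle=-\dot V.$$

An element of $G(y)$ has the form $z-y$, where $z$ is a non-negative combination of vectors $X^\top(p\circ g)$ with total coefficient $c>0$. The first identity gives $\langle z,y\rangle=-cV<0$, so $0\notin G(y)$. If $\dot y=z-y$, the second gives $c\dot V=-\|z\|^2-cV<0$. Lemma 4 proves the claim.

*Step 2: every limit point satisfies $y\in D(y)$.* Let $y_t\to y$ along a subsequence. We have $M(y)\ge0$ and $\frac12e^{-\max(u,0)}\le\psi(u)\le e^{-u}$. Hence $g_{t,i}/\|g_t\|_\infty\to0$ for $i\notin A(y)$. Alignment is preserved under limits, so Lemma 1(b) gives $\operatorname{dist}(z_t,D(y))\to0$.

Now take $G(y)=D(y)-y$ and $V(y)=\frac12\|y\|^2-M(y)$. By Lemma 2, $G$ is conservative for $-V$. If $0\in G(y)$, then $y$ is an affine combination of the active $x_i$, which all have the same inner product with $y$. So $y$ is the point of their affine hull nearest the origin, and $M(y)=\|y\|^2$. There are finitely many such points, and Lemma 4 applies.

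*Step 3: convergence.* The bounded sequence $y_t$ has finitely many limit points and increments tending to zero. So it converges to some $y=X^\top\alpha$ with $\alpha\in\mathcal Q_{A(y)}\subset\mathcal Q_{[m]}$. The polytope $\mathcal Q_{[m]}$ is the convex hull of $\mathcal P$ and the probability simplex. Robust separability therefore gives $\langle y,\bar\theta\rangle>0$, so $y\ne0$. By Lemma 5, $\theta_t/\log t\to y/\|y\|^2$, which is a signed KKT point. $\square$

Theorems 2 and 4 share a trapping argument.

**Lemma 6.** *Let $M(\hat\theta)=1$ and $\phi^*\perp\hat\theta$. Write $\theta=\sigma\hat\theta+\phi^*+\phi$ with $\phi\perp\hat\theta$. Let $\sigma_*,C_0\ge0$, $b>0$ and $c\in(0,1]$. Suppose that on $\mathcal R=\{\sigma\ge\sigma_*,\ \|\phi\|\le b\}$ the drift in (6) satisfies*

$$\langle z,\phi\rangle\le C_0e^{-c\sigma},\qquad|\langle z,\hat\theta\rangle-1|\le C_0e^{-c\sigma}\le\tfrac12.$$

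*There is $C_1$, independent of $\eta,\sigma_*,C_0$, such that if $C_1\eta e^{-\sigma_*}\le1$ and $B\ge C_1(C_0+\eta)$, then*

$$U_t=\|\phi_t\|^2+Be^{-c\sigma_t},$$

*stopped on leaving $\mathcal R$, is a supermartingale. Almost surely on the event that $\mathcal R$ is never left, $\theta_t/\log t\to\hat\theta$.*

*Proof.* On $\mathcal R$ we have $h\le C\eta e^{-\sigma}$, which is small if $C_1$ is large. The increment of $\sigma$ is $O(h)$ and has conditional mean at least $h/(2\|\hat\theta\|^2)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, the conditional mean increment of $U$ is at most

$$2C_0he^{-c\sigma}+Ch^2-Be^{-c\sigma}\frac{ch}{4\|\hat\theta\|^2}\le he^{-c\sigma}\Big(2C_0+C'\eta-\frac{Bc}{4\|\hat\theta\|^2}\Big)\le0.$$

By Lemma 5 and Kronecker's lemma, $\sum_{j<t}h_j\xi_j=o(s_t)$. If $\mathcal R$ is never left, then $\langle\theta_t,\hat\theta\rangle\ge s_t/2-o(s_t)$. Thus $\sigma_t\to\infty$, so $\langle z_t,\hat\theta\rangle\to1$, and hence $\langle y_t,\hat\theta\rangle\to1$. Since $\phi_t$ is bounded, $y_t\to\hat\theta/\|\hat\theta\|^2$. Lemma 5 finishes the proof. $\square$

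**Proof of Theorem 2.** Let $A,\lambda$ belong to $\hat\theta$, and take $g^*,b_0$ from Lemma 3. By linear independence, we can solve $\langle x_i,\phi^*\rangle=-\log g_i^*$ for $i\in A$. Subtracting a multiple of $\hat\theta$, we obtain $\phi^*\perp\hat\theta$ with $e^{-\langle x_i,\phi^*\rangle}$ proportional to $g_i^*$ on $A$.

Put $\zeta=(X\phi)|_A$. Choose $b$ so that $\|\phi\|\le b$ implies $\|\zeta\|_\infty\le b_0$. Choose $c\in(0,1]$ with $\langle x_i,\hat\theta\rangle\ge1+c$ outside $A$. Let $\tilde g=g^*\circ e^{-\zeta}$, extended by zero.

For large $\sigma$, the instances in $A$ have the largest losses, and the vector $p$ in (6) is aligned with $\tilde g$. Since $\psi(u)=e^{-u}(1+O(e^{-u}))$, we have, uniformly in $\|\phi\|\le b$,

$$\alpha=p\circ\tilde g/\rho(\tilde g)+O(e^{-c\sigma}).$$

Lemma 3 gives $\langle p\circ\tilde g,\zeta\rangle\le\langle\lambda,\zeta\rangle=\langle\hat\theta,\phi\rangle=0$. Also $\langle p\circ\tilde g,X\hat\theta\rangle=\rho(\tilde g)$. Thus Lemma 6 applies for some $C_0$ and all large $\sigma_*$.

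Fix such a $\sigma_*$, and take $B\ge\max\{C_1(C_0+\eta),\,b^2e^{c\sigma_*}\}$. Outside $\mathcal R$ we have $U>b^2$. By the maximal inequality for non-negative supermartingales, the exit probability is at most $U_0/b^2$. The required open set is $\{U<\delta b^2\}$. $\square$

**Proof of Corollary 1.** For almost every sample, no $d+1$ instances lie on an affine hyperplane, and any $d$ or fewer are linearly independent. Every signed KKT point then has $|A|\le d$ and $\lambda=(X_AX_A^\top)^{-1}\mathbf 1$, where $X_A$ consists of the rows in $A$. This rational function of $X_A$ attains every positive vector, as orthogonal rows show. So it almost everywhere avoids the finitely many hyperplanes bounding $\mathcal K_A$. Theorems 1 and 2 now give (a), and Lemma 1(a) gives (b).

For (c), let $n=m_+$ and $\bar\theta=e_1+\dots+e_n$. Take

$$x_i=e_i\ \ (i\le n),\qquad x_i=e_i+\tfrac{1+\epsilon}n\bar\theta\ \ (n<i\le d),\qquad x_i=(1+\epsilon)e_1\ \ (i>d).$$

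The entries of $X\bar\theta$ lie in $[1,1+\epsilon]$, so the sample is robustly separable for small $\epsilon>0$.

For $J\subset\{n+1,\dots,d\}$, the vector $\bar\theta-\epsilon\sum_{i\in J}e_i$ has active set $A=[n]\cup J$. Its multipliers are $-\epsilon$ on $J$ and $1+|J|\epsilon(1+\epsilon)/n$ on $[n]$. They strictly exceed $(v_1,\dots,v_{|A|})/(2v_1)$ if $\epsilon<|v_{n+1}|/(2v_1)$. This gives $2^{d-n}$ nondegenerate points. Linear independence and all the strict inequalities survive small perturbations of the sample. $\square$

**Proof of Theorem 3.** Put $u_t=\theta_t/\|\theta_t\|$, and define $h_t,\alpha_t$ as in (6) with $g_{t,i}=\psi(f_i(\theta_t))$. Set $a_t=\min\{1,h_t\|\theta_t\|^{L-2}\}$ if $\|\theta_t\|\ge1$, and $a_t=0$ otherwise. On the stated event, eventually $a_t\le e^{-c\|\theta_t\|}$ for some $c>0$, and

$$\theta_{t+1}=\|\theta_t\|\big(u_t+a_t(z_t+\xi_t)\big).$$

Here $z_t\in\sum_i\alpha_{t,i}D_i(u_t)$, and $\xi_t$ is a bounded martingale difference. As in Step 2 above, $\operatorname{dist}(z_t,D(u))\to0$ along any subsequence with $u_t\to u$. Euler's identity then gives $\liminf\langle z_t,u_t\rangle>0$.

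We next check the step sizes. We have

$$\log\|\theta_{t+1}\|-\log\|\theta_t\|=a_t\langle z_t+\xi_t,u_t\rangle+O(a_t^2),$$

so $S_t=1+\sum_{j<t}a_j\to\infty$. Since $\sum_ta_t^2/S_{t+1}^2\le1$, martingale convergence and Kronecker's lemma show that the noise terms sum to $o(S_t)$. Thus eventually $\log\|\theta_t\|\ge c'S_t$ for some $c'>0$, and so $a_t\le e^{-S_t}$. As $\sum a_te^{-S_t}<\infty$, we get $\sum a_t^2<\infty$.

With $\Pi_t=I-u_tu_t^\top$, the series $\sum a_t\Pi_t\xi_t$ therefore converges almost surely on the event, and

$$u_{t+1}=u_t+a_t\big(\Pi_tz_t+\Pi_t\xi_t+O(a_t)\big).$$

Let $\chi$ be a $C^1$ semialgebraic function equal to $\|\theta\|^{-L}$ for $\|\theta\|\ge\frac12$. By Lemma 2, $G=\chi D+M\nabla\chi$ is a semialgebraic conservative field for the bounded function $\chi M$. On the sphere, $G(u)=D(u)-LM(u)u$ is the tangential projection of $D(u)$. A semialgebraic function takes finitely many values on the zeros of a semialgebraic conservative field for it (Bolte & Pauwels, 2021, Section 4.4). Lemma 4 with $V=-\chi M$ completes the proof. $\square$

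**Proof of Theorem 4.** Write $\theta=\sigma\hat\theta+\phi$ and $\zeta=X\phi$. By compactness, $\rho(-\zeta)\ge c_0\|\zeta\|$ for some $c_0>0$ and all $\phi\perp\hat\theta$. The vector $p$ is aligned with $-\zeta$, and $|(\log\psi)'|\le1$. Hence, for $\|\phi\|\le b$ with $b\le1$ small,

$$\sum_ip_i\psi(\sigma+\zeta_i)\zeta_i\le\psi(\sigma)\big(-c_0\|\zeta\|+C\|\zeta\|^2\big)\le0.$$

So $\langle z,\phi\rangle\le0$, while $\langle z,\hat\theta\rangle=1$. For $\eta\le1/C_1$, Lemma 6 applies with $\phi^*=0$, $\sigma_*=C_0=0$, $c=1$ and $B=C_1\eta$.

By Chebyshev's sum inequality, $\sum_jw_jg_{t,i_j}\ge0$ for every batch, so $\sigma_t$ never decreases. Leaving $\mathcal R$ therefore forces $U>b^2$. This has probability at most $U_0/b^2=C_1\eta/b^2$. For $\eta>1/C_1$ the same bound is trivial. $\square$

**Proof of Theorem 5.** Let $v^+$ and $v^-$ be the positive and negative masses of $v$, so that $\kappa=v^-/v^+$. The unit max-margin vector $\bar\theta$ has $\langle p,X\bar\theta\rangle\ge v^+\gamma-v^->0$ on $\mathcal P$. This is robust separability.

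Let $\hat\theta$ be the limit and $y=\hat\theta/\|\hat\theta\|^2$. Then $\|y\|=\hat\gamma$, and $y=X^\top\alpha$ with $\alpha\in\mathcal Q_A\subset\mathcal Q_{[m]}$. By convexity, the negative mass $\nu$ of $\alpha$ is at most $v^-$, so $\nu/(1+\nu)\le\kappa$.

Write $y=(1+\nu)x_+-\nu x_-$, with $x_\pm$ in the convex hull of the active instances. Both $x_\pm-y$ are orthogonal to $y$, and $x_+-y=\frac\nu{1+\nu}(x_--y)$. Therefore

$$\gamma^2\le\|x_+\|^2\le\hat\gamma^2+\kappa^2\|x_--y\|^2\le\hat\gamma^2+\kappa^2(1-\hat\gamma^2),$$

which is the bound.

For sharpness, fix $\kappa'\in(0,\kappa)$, and put $\gamma'=\sqrt{(\gamma^2-\kappa'^2)/(1-\kappa'^2)}$ and $b=\sqrt{1-\gamma'^2}$. Take $m_+$ copies of $(\gamma',\kappa'b)$ and $m-m_+$ copies of $(\gamma',b)$. The first point is the point of the convex hull nearest the origin, so the maximum margin is its norm $\gamma$. Also

$$\rho(Xe_2)>0,\qquad\rho(-Xe_2)\ge b(v^--\kappa'v^+)>0.$$

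By Theorem 4, for small $\eta$ the limit direction is $e_1$ with probability close to one. Its margin is $\gamma'$. Let $\kappa'\uparrow\kappa$. $\square$

For the last theorem, let $\mathcal W(T)=\mathbb E\max_{u\in T}\langle Z,u\rangle$ denote the Gaussian width, where $Z$ is standard normal.

**Lemma 7** (Gordon, 1988, with Gaussian concentration). *Let $N$ have independent standard normal entries, and let $T_1,T_2$ be compact sets of unit vectors. With probability at least $1-e^{-t^2/2}$,*

$$\min_{u\in T_1}\max_{u'\in T_2}\langle u',Nu\rangle\ge\mathcal W(T_2)-\mathcal W(T_1)-t.$$

**Proof of Theorem 6.** Write $X=(\epsilon\mathbf 1,N)$, and use $t=m^{1/4}$ in Lemma 7.

(a) Apply the lemma to $N^\top$. Let $T_1$ be the set of non-negative unit vectors, whose width is at most $\mathbb E\|Z_+\|\le\sqrt{m/2}$. Let $T_2$ be the sphere, whose width is $(1+o(1))\sqrt d$. For all $\lambda\ge0$ we obtain

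$$\|N^\top\lambda\|\ge\big(c^{-1/2}-2^{-1/2}-o(1)\big)\sqrt m\,\|\lambda\|.$$

For $\lambda\ne0$, the error of $X^\top\lambda$ is $\Phi(-\epsilon^2\|\lambda\|_1/\|N^\top\lambda\|)$, and $\|\lambda\|_1\le\sqrt m\|\lambda\|$. For $\lambda=0$ the error is one.

(b) Apply the lemma to $N$, with $T_1$ the sphere and $T_2$ the set of permutations of $v/\|v\|$. By (7) and (8) below,

$$\mathcal W(T_2)=\frac{\sum_jw_j\mu_j}{\|v\|}\ge\sqrt{m/c_w}.$$

Since $\mathcal W(T_1)\le\sqrt d$ and $c>c_w$, we get $\rho(N\phi)>0$ for all $\phi\ne0$, as required.

(c) By Hoeffding (1953), $H_k=\frac1k\sum_j\mu_j^2\to1$. The weights $w_j'=(1+\beta'\mu_j)/k$, with $\beta'>0$, have $c_{w'}=1/H_k+1/(\beta'H_k)^2$. Fix a batch size $k'$ and a value $\beta'$ with $c_{w'}<c$, and let $v',\rho'$ be the corresponding objects. By (b), $\rho'(N\phi)>0$ for all $\phi\ne0$.

Let $\bar\zeta$ denote the mean of $\zeta$. Since $\|v'\|_\infty\le k'\|w'\|_\infty/m$,

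$$\rho'(\zeta)\le\bar\zeta+\frac{k'\|w'\|_\infty}m\|\zeta-\bar\zeta\mathbf 1\|_1.$$

By (9) below, WSGD$(\frac12,r)$ with any even batch size has $\rho\ge\rho'$ once $(1-r)/(1+r)\ge2k'\|w'\|_\infty$. This holds for all $r$ sufficiently close to $-1$. $\square$

## C The Details of the Weight Vector

Let $W_i$ be the random weight received by the instance of rank $i$ in the full sample, with $W_i=0$ outside the batch. Counting batches gives $v=\mathbb EW$, as in DRO-SGD. Hence $v$ sums to one, $v_m=kw_k/m$, and the mean update is $\eta X^\top(p_t\circ g_t)$.

Swapping ranks $i$ and $i+1$ matches the batches that contain only one of them, with equal weights. In a batch containing both, $W_i\ge W_{i+1}$. So $v$ is nonincreasing. It follows that

$$\rho(\zeta)=\mathbb E\sum_jw_j\zeta_{[j]},\tag{7}$$

where $\zeta_{[j]}$ is the $j$-th largest entry of $\zeta$ in a random batch. By convexity, the negative mass of $v$ is at most that of $w$. By Cauchy–Schwarz, $v_i^2\le\frac km\mathbb EW_i^2$, so

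$$\|v\|^2\le k\|w\|^2/m.\tag{8}$$

For WSGD$(\frac12,r)$ the weights are $(1\pm\beta)/k$, where $\beta=(1-r)/(1+r)$. Symmetry gives $v_i+v_{m+1-i}=2/m$, so $m_+\ge m/2$. For $r<0$, the bound on the negative mass gives $\kappa\le|r|$.

Split the batch into $k/2$ random pairs. The sum of its upper half minus the sum of its lower half is at least the sum of the absolute differences within pairs. By Jensen's inequality, each such difference has mean at least $\|\zeta-\bar\zeta\mathbf 1\|_1/m$. Thus (7) gives

$$\rho(\zeta)\ge\bar\zeta+\frac\beta{2m}\|\zeta-\bar\zeta\mathbf 1\|_1.\tag{9}$$

Finally, $k\|w\|^2=1+\beta^2$, and $\sum_jw_j\mu_j=\frac\beta k\sum_j|\mu_j|\to\beta\sqrt{2/\pi}$ by Hoeffding (1953). Hence $c_w\to\pi(1+r^2)/(1-r)^2$.
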